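# Nonstochastic Control of Unknown Nonlinear Systems: Forgetting Attains the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for the control of unknown systems cover nonlinear dynamics with independent noise, and linear dynamics with arbitrary disturbances. We show that the two cannot be combined. We study episodic control of a nonlinear system that is linear in known features, contracts at rate $\rho$, and is driven by arbitrary bounded additive disturbances. With a scalar, possibly quantized input and $N^{o(1)}$ features, the minimax regret per step over $N$ episodes is

$$\exp\Big(-(1+o(1))\sqrt{2\ln(1/\rho)\ln N}\Big).$$

In particular, no algorithm has regret $N^{1-c}$ times a polynomial in the problem size, for any $c>0$. The rate is attained by a forgetting algorithm that scores policies on a short window of inputs. The lower bound holds even for a known, fixed disturbance law. It uses the disturbances to mask a computation whose only visible output is whether the learner guessed a secret plan.

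## I. INTRODUCTION

### A. Motivation and Setting

Two theories describe how quickly an unknown system can be controlled. The first treats nonlinear dynamics that are linear in $d$ known features. Under white Gaussian noise, its regret over $N$ episodes is $\sqrt N$ times a polynomial in $d$, the state dimension and the horizon [2]. The second, nonstochastic control, allows arbitrary bounded disturbances and obtains regret exponent $2/3$ for unknown linear dynamics [7], [8].

Many systems fall outside both theories. An aircraft has nonlinear dynamics, and the gusts acting on it are neither white nor stationary. If the dynamics were known, this would cause no statistical difficulty. One could read the disturbances off the trajectory, simulate every policy, and run exponential weights. This leads to the question: *can a nonlinear system with few unknown parameters be controlled at a polynomial rate when its disturbances are arbitrary?*

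To our knowledge the question has been open, even for stable systems. We answer it negatively and determine the correct rate.

Our upper bound parallels the analysis of time-varying dynamics by Iten et al. [1]. They keep a bounded part of the past and split the resulting error into a statistical term and a bias. The bias bound is the same for every policy, so the learner can ignore it. Arbitrary disturbances can have linear total variation, so forgetting old episodes is not enough here. We use a similar split along a second time axis, inside the episode, and prove that no model improves on the result. Our contributions are:

- **Algorithm:** We combine resets across episodes with a sliding window within episodes. The method needs no model, and its regret depends logarithmically on the number of policies.
- **Theory:** We prove a lower bound that matches it, including the leading constant in the exponent, for both static and dynamic regret.
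- **Horizon dependence:** Without stability, $2^{\Omega(T/\log T)}$ episodes are necessary at horizon $T$, already with $O(T^2)$ Lipschitz features and a continuous input.
- **Insight:** Temporally dependent disturbances can hide the parameters of a fully observed system, even when these parameters determine the reward.

## II. RELATED WORK

### A. Model-Based Reinforcement Learning

For Gaussian noise, Kakade et al. [2] prove regret $\tilde O(\sqrt{d(d+d_x+T)T^3N})$, where $d_x$ is the state dimension. They leave more general disturbances to future work. Sub-Gaussian noise is treated in [3], [4], with bounds that can be exponential in the horizon. Alharbi et al. [5] allow an unknown disturbance law when an approximate model is available. Iten et al. [1] let the dynamics drift under a variation budget and keep the noise Gaussian. None of these results covers arbitrary temporal dependence in the noise.

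### B. Control under Arbitrary Disturbances

Nonstochastic control was developed for known [6] and unknown [7], [8] linear systems, and has an episodic version [9]. Nonlinear extensions use derivatives of the true dynamics [10], or pay polynomially in the number of policies [11].

The closest lower bound is that of Tian et al. [12], which is exponential in the horizon when an adversary changes the transitions in every episode. Our hard systems have one fixed transition function, additive disturbances and a known disturbance law.

### C. Borrowed Techniques

Our upper bound is elementary. Besides [1], it uses memory truncation [6], the random-trajectory estimator of [13], exponential weights [14] and restarts [15].

The main new argument is the lower bound. Its algebra adapts Beaver's masked multiplication [16], with a four-call recursion in the style of Ben-Or and Cleve [17]. Our contribution is to run such a protocol inside a contractive system with bounded additive disturbances.

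## III. PROBLEM FORMULATION

### A. Control Objective

States lie in $\mathbb R^{d_x}$ with the maximum norm. The input at step $t$ lies in a known compact set $\mathcal U_t\subset[0,1]$, which may be an interval or a grid. In episode $n$, starting from $x_0=0$,

$$x_{t+1}=f_{n,t}(x_t,u_t)+w_{n,t},\qquad t=0,\dots,T-1.$$

The rewards $r_t(x,u)\in[0,1]$ are known. A finite class $\Pi$ of feedback policies $u_t=\pi_t(x_t)$ is given, with $|\Pi|\ge2$. The return of a policy is

$$J_n(\pi)=\mathbb E^{\pi}\Big[\sum_{t=0}^{T-1}r_t(x_t,u_t)\Big].$$

### B. Dynamics and Disturbances

The sequence $(w_{n,t})_t$ is drawn from an arbitrary joint law $\nu_n$ with $\|w_{n,t}\|\le1$, independently across episodes. All $f_{n,t}$ and $\nu_n$ are fixed in advance. Point masses $\nu_n$ give an oblivious adversary, and $\nu_n\equiv\nu$ gives colored noise.

**Assumption 1 (Stability).** There is a known $\rho\in(0,1)$ such that the following hold for all $n$, $t$ and $\pi\in\Pi$.

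1. The map $x\mapsto f_{n,t}(x,\pi_t(x))$ is $\rho$-Lipschitz, and $x\mapsto r_t(x,\pi_t(x))$ is 1-Lipschitz.
2. Both $f_{n,t}$ and $r_t$ are 1-Lipschitz in $u$, and $\|f_{n,t}(x,u)\|\le1$.

**Assumption 2 (Linear parametrization).** We have $f_{n,t}=W_n\phi_t$ for known features $\phi_t(x,u)\in[-1,1]^d$. The rows of the unknown matrix $W_n$ have Euclidean norm at most one.

Our algorithm needs only Assumption 1. Assumption 2 strengthens the lower bounds. Throughout, $\rho$ is fixed and

$$\lambda=\ln(1/\rho),\qquad \Psi(N)=\sqrt{2\lambda\ln N}.$$

### C. Performance Metric

The learner observes every state and may choose its inputs by any causal randomized rule. Let $\bar J_n$ be its expected return in episode $n$. The static and dynamic regrets are

$$R_N=\max_{\pi\in\Pi}\sum_{n=1}^N\big[J_n(\pi)-\bar J_n\big],\qquad R_N^{\rm dyn}=\sum_{n=1}^N\big[\max_{\pi\in\Pi}J_n(\pi)-\bar J_n\big].$$

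For dynamic regret only, we use the variation

$$P_N=\sum_{n=1}^{N-1}\max_{\pi\in\Pi}|J_{n+1}(\pi)-J_n(\pi)|.$$

## IV. LEARNING FROM A WINDOW OF INPUTS

### A. Stale Input Problem

Without a model, a trajectory evaluates only the policies that agree with its inputs. Agreement over a whole episode is exponentially unlikely. Under Assumption 1, however, an input applied $i$ steps ago has influence at most $\rho^{i-1}$. Old inputs therefore need to agree only coarsely, and very old inputs need not agree at all.

### B. Forgetting Mechanisms

*Sliding window.* Fix $\varepsilon\in(0,1)$ and set $m=\lceil\ln(1/\varepsilon)/\lambda\rceil$. The window of a target step $\tau$ consists of the steps $\max(0,\tau-m)\le t\le\tau$. At lag $i=\tau-t$ we use the resolution $\delta_i=\varepsilon\rho^{1-i}\le1$.

Form a grid by choosing one point of $\mathcal U_t$ from each interval $[k\delta_i,(k+1)\delta_i)$ that meets $\mathcal U_t$. Let $Q_{\tau,t}$ send an input to the chosen point of its interval. Let $K_\tau$ be the number of grid sequences on the window, and put $K=\max_\tau K_\tau$. Each grid has at most $2/\delta_i$ points, so

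$$\ln K\le\sum_{i=0}^m\ln\frac{2}{\delta_i}=\frac{\ln^2(1/\varepsilon)}{2\lambda}+O\big(1+\ln(1/\varepsilon)\big).\tag{1}$$

A *probe* draws $\tau$ uniformly from $\{0,\dots,T-1\}$. It plays a uniformly random grid sequence on the window and fixed inputs elsewhere. A policy *matches* the probe if $u_t=Q_{\tau,t}(\pi_t(x_t))$ throughout the window.

Each episode is a probe with probability $\varepsilon$. We estimate the cost $T-J_n(\pi)$ by

$$\hat C_n(\pi)=\frac{TK_\tau}{\varepsilon}\big(1-r_\tau(x_\tau,u_\tau)\big)\mathbf 1\{\pi\text{ matches}\}\tag{2}$$

in a probe, and by $\hat C_n(\pi)=0$ otherwise.

*Resets.* All accumulated estimates are discarded every $H$ episodes.

### C. Calibration under Arbitrary Disturbances

**Lemma 1 (Calibration).** Under Assumption 1, conditionally on the earlier episodes, every $\pi\in\Pi$ satisfies

$$\big|\mathbb E\hat C_n(\pi)-(T-J_n(\pi))\big|\le(m+3)\varepsilon T,\qquad \mathbb E\hat C_n(\pi)^2\le T^2K/\varepsilon.$$

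As in [1], the bias bound does not depend on the policy, and the algorithm makes no correction for it.

### D. Algorithm

**Algorithm 1: Windowed exponential weights with resets**

*Parameters:* accuracy $\varepsilon$, reset period $H$, and $\eta=\sqrt{2\varepsilon\ln|\Pi|/(HT^2K)}$.

For $n=1,\dots,N$:

1. If $H$ divides $n-1$, let $p_n$ be uniform on $\Pi$.
2. With probability $\varepsilon$, run a probe. Otherwise, run a policy drawn from $p_n$.
3. Set $p_{n+1}(\pi)\propto p_n(\pi)\exp(-\eta\hat C_n(\pi))$.

## V. HIDING A MODEL BEHIND DISTURBANCES

Algorithm 1 ignores the features. To show that this loses nothing, we split a secret plan into $j$ parts. Let $b_i$ indicate that the learner guessed part $i$. Each $b_i$ is linear in a small parameter vector, while the reward is proportional to $b_1\cdots b_j$.

If the bits were observed, the parts could be learned separately. The next two lemmas allow the system to reveal their product and almost nothing else.

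### A. Masked Multiplication

A transition can multiply a hidden bit by a known function of the state and add a disturbance. The disturbance cannot depend on the inputs. These operations suffice to compute a product.

**Lemma 2 (Masked product).** Let $j$ be a power of two. There are Boolean functions $c_{k,i}$ for $1\le k,i\le j$, and Boolean functions $F$ and $G$, with the following property. For any $b\in\mathbb F_2^j$ and $\zeta\in\mathbb F_2^{j\times j}$, define $y$ row by row through

$$y_{k,i}=\zeta_{k,i}+c_{k,i}(y)\,b_i,$$

where $c_{k,i}$ reads only the rows before $k$. Then $F(\zeta)+G(y)=b_1\cdots b_j$ in $\mathbb F_2$.

### B. Bounded Real Masks

Disturbances are added over the reals, where a bounded mask conceals only a very small shift. The next lemma enlarges such a shift into a sign flip in doubly logarithmically many steps, each with a constant Lipschitz bound.

Fix $L\ge1$. Put $q_\ell=2^{2^{L-\ell}}$ for $0\le\ell\le L$, and let $M=q_0$ and $\omega_\ell=\exp(2\pi\sqrt{-1}/q_\ell)$. For an integer $Y$, define

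$$E_0(Y)=Y/M,\qquad E_\ell(Y)=\omega_\ell^{\,Y}\quad(1\le\ell\le L).$$

In particular, $E_L(Y)=(-1)^Y$. We identify $\mathbb C$ with $\mathbb R^2$.

**Lemma 3 (Ladder).** There are 40-Lipschitz maps $D_0,\dots,D_L$ with $|D_\ell|\le2$ and the following property. For every integer $Z$ and bit $e$, with $Y=Z+e$,

$$E_0(Y)=E_0(Z)+eD_0,\qquad E_\ell(Y)=E_\ell(Z)+eD_\ell\big(E_{\ell-1}(Y)\big)\quad(\ell\ge1).$$

Here $D_0$ is constant, $D_1$ is defined on $\mathbb C$, and the remaining maps are defined on the unit circle.

## VI. THEORETICAL ANALYSIS

### A. Main Regret Bounds

All proofs are in the Appendix.

**Theorem 1 (Upper bound).** Let Assumption 1 hold and put

$$\Phi(H)=T\sqrt{2HK\ln|\Pi|/\varepsilon}+(2m+7)\varepsilon TH.$$

With $H=N$, Algorithm 1 satisfies $R_N\le\Phi(N)$. For any $H\le N$,

$$R_N^{\rm dyn}\le\lceil N/H\rceil\,\Phi(H)+2HP_N.$$

In the next two theorems, $W_n\equiv W$ and $\nu_n\equiv\nu$. The learner knows everything except $W$, including $\nu$. Each bound also holds against some deterministic disturbance sequence that is not disclosed to the learner.

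**Theorem 2 (Lower bound for stable systems).** For all large $N$, there are families of systems satisfying Assumptions 1 and 2 on which every learner has the following worst-case regret.

(a) With $d\le\exp(O((\ln N)^{3/4}))$ and $T,d_x,\ln|\Pi|=O(\ln N)$,

$$R_N\ge N\exp\big(-(1+o(1))\Psi(N)\big).$$

(b) Fix an integer $A\ge2$ and $\alpha>0$, and let $\kappa=(\ln A)/\lambda$. With one $A$-point input set for all steps, and with $d,d_x,T,\ln|\Pi|\le(\ln N)^{O(1)}$,

$$R_N\ge N^{1-1/\kappa-\alpha}.$$

**Theorem 3 (Lower bound without stability).** Let $j\ge4$ be a power of two. There is a family satisfying Assumption 2 with $\mathcal U_t=[0,1]$, horizon $T=O(j\log j)$ and $d,d_x=O(j^2)$. Its features and dynamics are 40-Lipschitz in $x$ and 1-Lipschitz in $u$, and its rewards are 1-Lipschitz. For $N\le2^{j-3}$, every learner has worst-case regret $R_N\ge N/4$.

**Corollary 1 (Minimax rate).** Consider all instances satisfying Assumptions 1 and 2 with $d,d_x,T,\ln|\Pi|\le\exp((\ln N)^{4/5})$. Then

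$$\inf_{\text{learner}}\ \sup_{\text{instance}}\ \frac{R_N}{TN}=\exp\big(-(1+o(1))\Psi(N)\big).$$

Suppose instead that $P_N\le P$ for a known $P\ge1$ with $N/P\to\infty$. Then the same formula holds for $R_N^{\rm dyn}/(TN)$, with $N/P$ replacing $N$ in $\Psi$ and in the size restriction.

### B. Interpretation

Every size parameter in Theorem 2(a) is $N^{o(1)}$, while the regret is $N^{1-o(1)}$. Hence a guarantee of the form

$$R_N\le\operatorname{poly}(d,d_x,T,\ln|\Pi|)\,N^{1-c}$$

fails for every $c>0$ and every contraction rate. The number of episodes needed for accuracy $\varepsilon$ is governed by the number of distinguishable input windows in (1).

With $A$ inputs we have $K\le A^{m+1}\le A^2\varepsilon^{-\kappa}$. Taking $\varepsilon=N^{-1/(\kappa+3)}$ in Theorem 1 gives regret exponent $1-1/(\kappa+3)$, against $1-1/\kappa$ from Theorem 2(b). These exponents do not coincide, but both behave as $1-1/\kappa$ for large $\kappa$.

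## VII. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

The polynomial guarantees for unknown nonlinear systems do not survive temporal dependence in the disturbances. This remains true under stability, full observation and a known disturbance law. Truncating the past and accepting a policy-independent bias attains the minimax rate, up to lower-order terms in the exponent.

### B. Future Works

Three refinements remain open. Theorem 2 uses quantized inputs, and Theorem 3 uses instability, so stable systems whose inputs fill an interval may admit a better rate. The exact exponent for a fixed input alphabet is undetermined. Finally, our hard instances have slowly growing dimension, and we do not determine the rate for fixed $d$.

## REFERENCES

[1] K. Iten, B. Lee, C. Li, L. Treven, A. Krause, B. Sukhija, "Model-based reinforcement learning for control under time-varying dynamics," arXiv:2604.02260, 2026.

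[2] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun, "Information theoretic regret bounds for online nonlinear control," NeurIPS, 2020.

[3] S. Curi, F. Berkenkamp, A. Krause, "Efficient model-based reinforcement learning through optimistic policy search and planning," NeurIPS, 2020.

[4] B. Sukhija et al., "SOMBRL: Scalable and optimistic model-based RL," NeurIPS, 2025.

[5] M. Alharbi, M. Roozbehani, M. Dahleh, "Sample efficient reinforcement learning with partial dynamics knowledge," AAAI, 2024.

[6] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh, "Online control with adversarial disturbances," ICML, 2019.

[7] E. Hazan, S. Kakade, K. Singh, "The nonstochastic control problem," ALT, 2020.

[8] M. Simchowitz, K. Singh, E. Hazan, "Improper learning for non-stochastic control," COLT, 2020.

[9] N. Agarwal, E. Hazan, A. Majumdar, K. Singh, "A regret minimization approach to iterative learning control," ICML, 2021.

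[10] Y. Lin et al., "Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations," NeurIPS, 2023.

[11] Y. Li et al., "Online switching control with stability and regret guarantees," L4DC, 2023.

[12] Y. Tian, Y. Wang, T. Yu, S. Sra, "Online learning in unknown Markov games," ICML, 2021.

[13] M. Kearns, Y. Mansour, A. Ng, "Approximate planning in large POMDPs via reusable trajectories," NIPS, 1999.

[14] S. Bubeck, N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," Foundations and Trends in Machine Learning, 2012.

[15] O. Besbes, Y. Gur, A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," NIPS, 2014.

[16] D. Beaver, "Efficient multiparty protocols using circuit randomization," CRYPTO, 1991.

[17] M. Ben-Or, R. Cleve, "Computing algebraic formulas using a constant number of registers," SIAM J. Comput., 1992.

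[18] E. J. McShane, "Extension of range of functions," Bull. Amer. Math. Soc., 1934.

## APPENDIX: PROOFS

### A. Standard Facts

*Exponential weights* [14, proof of Theorem 3.1]. For nonnegative losses $\hat C_n$, uniform initial weights and every $\pi\in\Pi$,

$$\sum_n\big[\langle p_n,\hat C_n\rangle-\hat C_n(\pi)\big]\le\frac{\ln|\Pi|}{\eta}+\frac\eta2\sum_n\langle p_n,\hat C_n^2\rangle.\tag{3}$$

*Lipschitz extension* [18]. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

### B. Upper Bound

**Proof of Lemma 1.** Fix $\pi$, $\tau$ and the disturbance sequence. The state at the start of the window is then determined. Matching prescribes the first input of the window, which determines the next state, and so on. Thus exactly one grid sequence matches $\pi$.

Let $(\tilde x_t,\tilde u_t)$ be the resulting trajectory. Let $x_t^\pi$ be the trajectory of $\pi$ under the same disturbances, and put $e_t=\|\tilde x_t-x_t^\pi\|$. The disturbances cancel in this difference. At the start of the window we therefore have $e_t\le2$, and $e_t=0$ if the window starts at step zero.

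Inside the window, Assumption 1 gives $e_{t+1}\le\rho e_t+\delta_{\tau-t}$. Hence

$$e_\tau\le2\rho^m+\sum_{i=1}^m\rho^{i-1}\delta_i\le(m+2)\varepsilon.$$

The two rewards at step $\tau$ differ by at most $e_\tau+\delta_0\le(m+3)\varepsilon$.

The algorithm probes with this target and this sequence with probability $\varepsilon/(TK_\tau)$. Given the disturbances, the mean of (2) is therefore the sum over $\tau$ of $1-r_\tau(\tilde x_\tau,\tilde u_\tau)$. Averaging over the disturbances proves the first claim. The second follows from $0\le\hat C_n\le TK/\varepsilon$ and $\mathbb E\hat C_n(\pi)\le T$. ∎

**Proof of Theorem 1.** Consider a block of at most $H$ episodes between resets, and fix $\pi$. Given the past, the learner's expected cost in episode $n$ is at most $\varepsilon T+\langle p_n,T-J_n\rangle$. Apply Lemma 1 to $p_n$ and to $\pi$, and take expectations in (3). The regret of the block against $\pi$ is at most

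$$\frac{\ln|\Pi|}{\eta}+\frac{\eta HT^2K}{2\varepsilon}+2(m+3)\varepsilon TH+\varepsilon TH=\Phi(H).$$

This proves the static bound.

For the dynamic bound, take $\pi$ optimal for the first episode of the block. If $V$ is the variation inside the block, then $\pi$ is $2V$-optimal in each of its episodes. The block contributes at most $\Phi(H)+2HV$, and the values $V$ sum to at most $P_N$. ∎

### C. The Two Masking Lemmas

**Proof of Lemma 2.** All arithmetic is in $\mathbb F_2$. We prove a stronger claim by induction. Given an extra bit $\mu$, which the coefficients may read, we can achieve

$$F(\zeta)+G(y)=\mu\,b_1\cdots b_j$$

with functions $F$ and $G$ that do not depend on $\mu$.

For $j=1$, take $c_{1,1}=\mu$, $F=\zeta_{1,1}$ and $G=y_{1,1}$.

For $j>1$, let $\beta_1$ and $\beta_2$ be the products of the first and second halves of $b$. Split the array into four square blocks. In the upper blocks, apply the claim with multiplier $\mu$ on the left and multiplier $1$ on the right:

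$$F_1+G_1=\mu\beta_1,\qquad F_2+G_2=\beta_2.$$

The bits $G_1$ and $G_2$ depend only on the upper rows of $y$. The lower blocks may therefore use the multipliers $\mu G_2$ and $G_1$:

$$F_3+G_3=\mu G_2\beta_1,\qquad F_4+G_4=G_1\beta_2.$$

Expanding the product gives

$$F_1F_2=G_1G_2+G_1\beta_2+\mu G_2\beta_1+\mu\beta_1\beta_2.$$

Thus $F=F_1F_2+F_3+F_4$ and $G=G_1G_2+G_3+G_4$ satisfy the claim. Taking $\mu=1$ proves the lemma. ∎

**Proof of Lemma 3.** Define

$$D_0=\frac1M,\qquad D_1(g)=(1-\omega_1^{-1})\exp\big(2\pi\sqrt{-1}\,q_1\operatorname{Re}g\big),\qquad D_\ell(g)=(1-\omega_\ell^{-1})\,g^{q_\ell}\quad(\ell\ge2).$$

Since $q_{\ell-1}=q_\ell^2$, for $\ell\ge1$ we have

$$D_\ell(E_{\ell-1}(Y))=E_\ell(Y)-E_\ell(Y-1).$$

Likewise $D_0=E_0(Y)-E_0(Y-1)$. This proves the identities for $e=1$, and they are trivial for $e=0$.

We have $|1-\omega_\ell^{-1}|\le\min(2,2\pi/q_\ell)$. Hence $|D_\ell|\le2$, and $D_1$ has Lipschitz constant at most $4\pi^2<40$. On the unit circle, $|g^q-g'^q|\le q|g-g'|$. So for $\ell\ge2$ the constant is at most $2\sqrt2\,\pi$ in the maximum norm. ∎

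### D. The Hard Family

**Proposition 1.** Let $A_0,\dots,A_{S-1}$ be positive integers, and let $\Omega=\prod_{t<S}\{0,\dots,A_t-1\}$. Let $j\le S$ be a power of two, $L\ge1$ and $M=2^{2^L}$. Put

$$s=\min_{t<S}\frac{\rho^{-t}}{A_t},\qquad \Delta=s\,\rho^{S-1}\Big(\frac{\rho}{40}\Big)^{j(L+2)}.$$

There is a family of systems indexed by $a\in\Omega$ that satisfy Assumptions 1 and 2 and differ only in $W$. It has $|\Pi|=|\Omega|$ and

$$T=S+j(L+2)+1,\qquad d_x=S+j^2+2j+1,\qquad d\le d_x+2j\big(\max_tA_t\big)^{\lceil S/j\rceil}.$$

For uniformly random $a$, every learner satisfies

$$\mathbb E_aR_N\ge\Delta N\Big(1-\frac N{|\Omega|}-\frac{Nj^2}M\Big).\tag{4}$$

**Proof.**

*Step 1: an unscaled system.* For $t<S$, let $\mathcal U_t=\{k/A_t:0\le k<A_t\}$. Later inputs have no effect, and their sets may be any compact subsets of $[0,1]$ containing zero. Let $\Pi$ contain every open-loop plan for the first $S$ steps, followed by zeros. Partition these $S$ steps into nonempty groups $I_1,\dots,I_j$ of size at most $\lceil S/j\rceil$.

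The state consists of registers $v\in\mathbb R^S$, $y\in\mathbb R^{j\times j}$, $g\in\mathbb C^j$ and $o\in\mathbb R$. Write $b_i=\mathbf 1\{v_{I_i}=a_{I_i}\}$.

In each episode, draw independent integers $Z_{k,i}$ uniformly from $\{0,\dots,M-1\}$, and let $\zeta=Z\bmod2$. Unless stated otherwise, a step copies $v$ and $y$, sets $g$ and $o$ to zero, and has no disturbance. The steps are as follows.

1. At step $t<S$, set $v_t\leftarrow A_tu_t$.
2. Then run rounds $k=1,\dots,j$, each of $L+2$ steps. In step $\ell=0,\dots,L$ of round $k$, set for every $i$
$$g_i\leftarrow b_i\,c_{k,i}(y)\,D_\ell(g_i)+E_\ell(Z_{k,i}).\tag{5}$$
The last term is the disturbance. In the remaining step of the round, record $y_{k,i}\leftarrow(1-\operatorname{Re}g_i)/2$.
3. In the recording step of the last round, add the disturbance $F(\zeta)$ to $o$.

The only nonzero reward is at step $T-1$, where it equals $(o+G(y))\bmod2$. The disturbances are functions of $Z$ alone, so their law depends on neither $a$ nor the inputs.

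*Step 2: the trajectory.* Put $Y_{k,i}=Z_{k,i}+b_ic_{k,i}(y)$. By Lemma 3 and induction on $\ell$, the update (5) produces $g_i=E_\ell(Y_{k,i})$. The recorded bit is therefore

$$y_{k,i}=Y_{k,i}\bmod2=\big(\zeta_{k,i}+c_{k,i}(y)b_i\big)\bmod2.$$

By Lemma 2, the reward equals $b_1\cdots b_j=\mathbf 1\{v=a\}$ for every realization of $Z$.

*Step 3: features.* Each coordinate of $v$, $y$ and $o$ has a known update that is 1-Lipschitz in the state. We use this update as a feature.

For each group $i$ and each possible word $\sigma$ on $I_i$, add as features the real and imaginary parts of

$$\psi_{i,\sigma}(x)=\mathbf 1\{v_{I_i}=\sigma\}\,c_{k,i}(y)\,D_\ell(g_i)$$

at the steps (5). At all other steps these features are zero.

Consider the states with integer $v$, binary $y$ and, if $\ell\ge2$, $|g_i|=1$. On this set, $\psi_{i,\sigma}$ is 40-Lipschitz. If two such states have the same $(v,y)$, this follows from Lemma 3. Otherwise their distance is at least one, while the values differ by at most four. Extend each real feature to the whole state space with the same constant. Extend the reward in the same way from binary $(o,y)$, with constant one, and clip it to $[0,1]$.

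Let each row of $W$ be a standard basis vector. The rows for $v$, $y$ and $o$ select their known updates. The two rows for $g_i$ select the two parts of $\psi_{i,\sigma}$ with $\sigma=a_{I_i}$. This one matrix reproduces the system at every step, and the dimensions are as claimed.

*Step 4: scaling.* Put $s_t=s\rho^{t-1}$ for $0\le t\le S$, and $s_{t+1}=\rho s_t/40$ for $t\ge S$. Then $s_t\le1$ for $t\ge1$, and $s_{T-1}=\Delta$. Replace each feature $\psi$ at step $t$ by

$$\operatorname{clip}_{[-1,1]}\big(s_{t+1}\,\psi(x/s_t,u)\big).$$

Multiply the disturbance at step $t$ by $s_{t+1}$, and replace the final reward $r(x)$ by $\Delta\,r(x/\Delta)$.

For $t<S$ we have $s_{t+1}A_t\le1$, so the features are 1-Lipschitz in $u$. The same inequality, the decrease of $s_t$, and $2s_{t+1}\le1$ for $t\ge S$ show that clipping never changes a value along a trajectory. The scaled state is thus $s_t$ times the unscaled state, and the return is $\Delta\mathbf 1\{v=a\}$.

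The unscaled features are 1-Lipschitz in $x$ for $t<S$ and 40-Lipschitz afterwards. Every scaled feature is therefore $\rho$-Lipschitz. Each coordinate of the dynamics is a single feature, and the policies are open-loop. Hence Assumptions 1 and 2 hold.

*Step 5: information.* The word $v$ is fixed during the first $S$ steps, in which no observation depends on $a$ or $Z$.

Suppose that $v\ne a$. Then $o=G(y)$ at the end of the episode. By Step 2, the entire state trajectory equals $\Gamma(v,Y)$ for a map $\Gamma$ that does not depend on $a$.

Order the entries of $Y$ row by row. Given the earlier entries, $Y_{k,i}$ is uniform on either $\{0,\dots,M-1\}$ or $\{1,\dots,M\}$. These two laws have total variation distance $1/M$. Hence the law of $Y$ is within $j^2/M$ of the uniform law on $\{0,\dots,M-1\}^{j\times j}$.

Define a reference environment that answers every word $v$ with $\Gamma(v,Y)$ for a fresh uniform $Y$. A run in this environment is independent of $a$ and tries at most $N$ words. It therefore tries $a$ with probability at most $N/|\Omega|$.

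Couple the true run to the reference run, episode by episode, until $a$ is first tried. The coupling fails with probability at most $Nj^2/M$. So the true run tries $a$ with probability at most $N/|\Omega|+Nj^2/M$. If it never does, it earns nothing. It never earns more than $\Delta N$, and the plan $a$ earns exactly $\Delta N$. This proves (4). ∎

The plan $a$ is optimal for every realization of the disturbances. The left side of (4) is therefore an average of regrets against deterministic disturbance sequences, and one of these sequences attains the bound.

### E. Lower Bounds and the Minimax Rate

**Proof of Theorem 2.** In both parts, take $L=\lceil\log_2\log_2(4Nj^2)\rceil$ and arrange that $|\Omega|\ge4N$. Then (4) gives $R_N\ge\Delta N/2$ for some $a$. The choices below have $L=O(\ln\ln N)$.

(a) Let $A_t=\lceil\rho^{-t}\rceil$ and $S=\lceil\sqrt{2\ln(4N)/\lambda}\rceil+1$. Then

$$s\ge\tfrac12,\qquad |\Omega|\ge e^{\lambda S(S-1)/2}\ge4N,\qquad \ln|\Omega|=O(\ln N).$$

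Let $j$ be the largest power of two not exceeding $(\ln N)^{1/4}$. We obtain

$$\ln(1/\Delta)\le\lambda(S-1)+O(jL)=(1+o(1))\Psi(N).$$

Moreover, $\ln d=O(S^2/j)=O((\ln N)^{3/4})$ and $T,d_x=O(\sqrt{\ln N})$.

(b) Let $A_t=A$ and $S=\lceil\ln(4N)/\ln A\rceil$, and use the same input set at all steps. Then $|\Omega|\ge4N$, $s=1/A$ and $\rho^{S-1}\ge(4N)^{-1/\kappa}$.

Let $j$ be the largest power of two not exceeding $c\ln N/\ln\ln N$. For a small enough constant $c=c(\alpha,\rho)$, we have $(40/\rho)^{j(L+2)}\le N^{\alpha/2}$. Thus $\Delta N/2\ge N^{1-1/\kappa-\alpha}$ for large $N$. Since $S/j=O(\ln\ln N)$, all size parameters are polylogarithmic in $N$. ∎

**Proof of Theorem 3.** Use the construction of Proposition 1 with $S=j$, singleton groups and $a\in\{-1,1\}^j$. We replace the input phase by a dithered quantizer.

At step $t<j$, set $v_t\leftarrow u_t-\frac12+\xi_t$, where the disturbances $\xi_t$ are uniform on $[-\frac14,\frac14]$ and independent of each other and of $Z$. Then apply $v\leftarrow\operatorname{clip}_{[-1,1]}(2v)$ for $2j+2$ steps.

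The inputs $0$ and $1$ always yield $-1$ and $+1$. For any input, the initial value of $v_t$ has conditional density at most $2$. It therefore fails to reach $\pm1$ with probability at most $4\cdot2^{-(2j+2)}=4^{-j}$.

Continue with the $j$ rounds, taking $L=\lceil\log_2\log_2(j^22^j)\rceil$. In Step 4, use the constant scale $s_t=\frac12$. This gives the stated dimensions, horizon and Lipschitz constants. Let $\Pi$ consist of the binary plans. One of them earns the maximal return $\frac12$ under every realization.

In Step 5, also stop the coupling at the first quantization failure. The input phase still does not depend on $a$, so the argument is otherwise unchanged. For $N\le2^{j-3}$, the learner earns any reward with probability at most

$$N2^{-j}+Nj^2/M+Nj4^{-j}\le\tfrac18+\tfrac18+\tfrac18<\tfrac12.$$

Hence $R_N\ge N/4$ for some $a$. Averaging gives a deterministic disturbance sequence as before. ∎

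**Proof of Corollary 1.** If $2K\ln|\Pi|\le\varepsilon^3H$, then $\Phi(H)\le(2m+8)\varepsilon TH$. By (1), when $\ln|\Pi|\le H^{o(1)}$, this condition can be met with $\ln(1/\varepsilon)=(1-o(1))\Psi(H)$. Therefore

$$\Phi(H)\le TH\exp\big(-(1-o(1))\Psi(H)\big).\tag{6}$$

Taking $H=N$ gives the static upper bound. Theorem 2(a) gives the lower bound, since its horizon satisfies $\ln T=o(\Psi(N))$.

For dynamic regret, write $\bar N=N/P$ and take $H=\lceil\bar Ne^{-\Psi(\bar N)}\rceil$. Then $\Psi(H)=(1-o(1))\Psi(\bar N)$, and $2HP\le4Ne^{-\Psi(\bar N)}$ for large $\bar N$. Theorem 1 and (6) give the upper bound.

For the lower bound, divide the episodes into blocks of length $\lceil\bar N\rceil$. Use the family of Theorem 2(a) for this length, with an independent uniform secret in each block. There are at most $P$ changes of secret, and each adds at most $\Delta\le1$ to $P_N$.

Earlier blocks are independent of the current secret, so (4) applies to every complete block. The complete blocks cover at least $N/2$ episodes, and the remaining episodes have nonnegative regret. Some choice of secrets therefore gives

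$$R_N^{\rm dyn}\ge\Delta N/4\ge TN\exp\big(-(1+o(1))\Psi(\bar N)\big).\qquad∎$$
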